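# The Consensus Dimension of Partitioned Data: Separability, Algorithms, and the Exact Communication Cost of Principal Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are partitioned by samples, Principal Subspace Analysis (PSA) is a consensus problem: each machine has a local objective, and all machines must agree on one subspace. This paper asks what the machines must agree on when the entries of a $d\times n$ matrix are partitioned arbitrarily, and what the agreement costs. The answer is one integer $k$ for each cut of the network, which we call the consensus dimension. First, on any tree network and near almost any data matrix, PSA is a consensus problem with $k$ shared variables per link, and fewer do not suffice. Second, accuracy $\epsilon$ costs exactly $(k+o(1))\log_2(1/\epsilon)$ bits per link and direction, whatever the eigengap. For a subspace of dimension $r$, the constant is $r(d-r)$ for sample-wise partitions, is $r(n-r)$ for feature-wise partitions, and has a closed form for block-wise partitions. Third, $k$ is within a constant factor of a simple count over rows and columns. For well-conditioned data on networks of bounded diameter, this count gives the optimal order of the cost already at inverse-polynomial accuracy. The first two results hold for general smooth functions. They show that Abelson's mixed-Hessian bound, which can be loose for real-valued messages, is exact for bits.

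## I. Introduction

Large data sets are often stored across many machines, and reducing their dimension then requires communication. PSA replaces a data matrix $X\in\mathbb R^{d\times n}$ by its projection $QQ^TX$, where the columns of $Q\in\mathbb R^{d\times r}$ are an orthonormal basis of the principal eigenspace of $XX^T$. The communication needed for this depends on which machine holds which entries.

Gang, Xiang and Bajwa [1] treat two partitions side by side. When the nodes hold samples, they write PSA as a sum of local objectives under a consensus constraint. When the nodes hold features, they observe that this formulation does not separate, and they design a different algorithm, F-DOT, whose messages grow with $n$. They suggest block-wise partitions as a further case to study.

Their observation about separability raises the question of this paper:

> *For an arbitrary partition of the entries, what is the least number of variables on which the nodes must agree in order to make PSA separable? Is that number the true cost of communication?*

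Transposition handles the feature-wise case, and a factorization $UV^T$ separates any partition at the price of $r$ variables per shared row or column. But these devices can be wasteful, and they give no lower bound. We determine the least number, and we prove that it is exactly the number of bits to be sent per bit of accuracy.

### A. Relationship to Prior Work

Distributed orthogonal iteration [1], [2] sends $O(\log^2(1/\epsilon))$ real $d\times r$ matrices per link for sample-wise data. Gradient tracking lowers this to $O(\log(1/\epsilon))$ [3], and momentum improves the dependence on the eigengap [4].

The closest work that counts bits is [5]. It treats $r=1$ and sample-wise data. From a warm start it needs $O(d\log(1/\epsilon))$ bits per node, times factors that grow with the inverse eigengap and the number of nodes. A random start costs another factor $d$. Sketching methods [6]–[8] address relative Frobenius error. In particular, [7] gives an $N$-node protocol with $O(Ndr)+N\,\mathrm{poly}(r/\epsilon)$ words and shows that the first term is necessary for sample-wise data. In parallel computing, communication has been studied for restricted classes of algorithms [9], [10]. We know of no earlier result that gives the optimal leading constant, or the optimal order for every partition.

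Abelson [11] proved that two parties computing a smooth function need at least as many smooth real messages as the rank of its mixed Hessian; see [12] for recent developments. Luo and Tsitsiklis [13] showed that this bound can be off by an unbounded factor. Our results show that the gap closes when bits are counted.

Several ingredients are borrowed.

- Our two-party lemma is a coordinate form of classical symplectic reduction [14, §21.2]. Its two-form occurs in optimal transport [15], and its conclusion has the shape of a hedonic surplus [16]. Minimal message spaces have long been studied in economics [17].
- Sending quantized differences goes back to [18], and sending a coarse preconditioner once is an idea of [19].
- One converse is a continuous version of the discrepancy method [20].
- We also use subtractive dithering [21], universal coding [22], and the derivative of the truncated SVD [23].

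### B. Our Contributions

This paper provides i) a consensus formulation with the fewest shared variables on every link of a tree, ii) a protocol and a matching converse that determine the leading constant of the bit cost, iii) a closed form for this constant for block-wise partitions, and iv) non-asymptotic upper and lower bounds for every partition.

*Remark 1.* The exact constant concerns the limit $\epsilon\to0$ with $d$ and $n$ fixed, and data outside a closed null set. Contribution iv) covers polynomially small $\epsilon$, at the price of constant factors.

### C. Notation and Organization

Logarithms are binary, and $L:=\log(1/\epsilon)$. Smooth means $C^\infty$. A *line* is a row or a column of $X$, viewed as a set of positions.

Section II formulates the problem, Section III describes two algorithms, and Section IV states the results. Section V gives examples and Section VI concludes. The proofs are in the appendices.

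## II. Problem Formulation

Let $1\le r<\min(d,n)$ and $\mathcal D:=\{X:\sigma_r(X)>\sigma_{r+1}(X)\}$. On $\mathcal D$ define the projected data and the PSA residual by
$$P(X):=QQ^TX,\qquad F(X):=\tfrac12\|X-P(X)\|_F^2 .$$
Both are real-analytic, and $\nabla F(X)=X-P(X)$.

The entries are partitioned among the $N$ nodes of a connected network, and $x_i$ denotes the entries held by node $i$. The partition is known to all nodes, and a node may hold nothing. We consider two tasks.

- **Projection.** Each node outputs the entries of $P(X)$ at its own positions, each within $\epsilon$.
- **Residual.** Each node outputs one number, and these numbers sum to $F(X)$ within $\epsilon$.

For generic sample-wise data with at least $r$ samples per node, projection is equivalent to every node learning the principal subspace, which is the goal in [1].

### A. Data Partitions and Their Consensus Dimension

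A partition is *block-wise* if the rows and the columns are divided into groups of size at least $r$ and each resulting block lies at one node. This includes sample-wise and feature-wise partitions with at least $r$ lines per node. For $r=1$ it includes every partition.

For a set $S$ of nodes, let $A$ be the positions held in $S$ and $B$ the remaining positions. The **consensus dimension** of the cut is
$$k(S):=\max_{X\in\mathcal D}\ \operatorname{rank}\nabla^2_{A,B}F(X).\tag{1}$$
We call $X$ *regular* if it attains this maximum for every $S$. The set $\mathcal D$ is connected, since it deformation retracts onto the matrices of rank $r$. By analyticity, the regular matrices form an open set with null complement.

We also use the count
$$c(S):=\sum_{\text{lines }\ell}\min\{r,\ |\ell\cap A|,\ |\ell\cap B|\}.\tag{2}$$
A link $e$ of a tree defines a cut, whose values we write as $k_e$ and $c_e$.

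### B. The Communication Model

Nodes may apply arbitrary measurable functions to real numbers and may share random coins. Links are used in a fixed order. Each message is a binary string from a prefix-free set determined by the coins and the earlier traffic on that link, so silence carries no information.

Two standard facts follow once the coins are fixed. The outputs in $S$ are determined by the data in $S$ and the string of bits entering $S$. The inputs that produce a given transcript across the cut form a product set.

## III. Proposed Algorithms

Both algorithms run on a rooted tree, such as a spanning tree of the network.

### A. PSA at High Accuracy

Theorem 1 below shows that, near any regular matrix,
$$F(X)=\min_y\sum_{i=1}^N f_i\big(x_i,(y_e)_{e\ni i}\big),\qquad y_e\in\mathbb R^{k_e}.\tag{3}$$
Thus the two ends of link $e$ need to agree only on $y_e$. Algorithm 1 solves (3) by Newton steps with a frozen Hessian.

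**Algorithm 1: Quantized Tree Elimination**

1. Set $\delta=2^{-\lceil\sqrt L\rceil}$. Send all entries, rounded to multiples of $\delta$, to all nodes. Call the rounded matrix $\bar X$.
2. From $\bar X$, every node selects the same representation (3). It computes the minimizer $y^{(0)}$ for $\bar X$ and all matrices $\Gamma_i=\nabla^2_{yy}f_i(\bar x_i,y^{(0)})$.
3. In sweep $t=1,2,\dots$:
   - Node $i$ forms $b_i(y^{(t-1)})$, where $b_i(y):=\Gamma_iy-\nabla_yf_i(x_i,y)$.
   - The nodes solve $(\sum_i\Gamma_i)y^{(t)}=\sum_ib_i$ by elimination toward the root and back-substitution.
   - Each message is rounded and is encoded relative to its value in the previous sweep.
4. Node $i$ returns $x_i-\nabla_{x_i}f_i$ for projection, or $f_i$ for the residual.

The derivative of $b_i$ is $O(\delta)$. Hence each sweep determines $\log(1/\delta)-O(1)$ new bits of every message coordinate while spending $\log(1/\delta)+O(1)$ bits on it.

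### B. PSA at Polynomial Accuracy

Algorithm 2 does not distribute a coarse copy of the data. It runs power iteration, without orthonormalization, on
$$H=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},$$
whose rows are indexed by lines. Lemma 2 below assigns to each line a subtree, called its *territory*. The top node of the territory is the line's *home*.

To *quantize* $z$ with step $\Delta$, a node sends the integer $m=\operatorname{round}(z/\Delta+\nu)$, where $\nu$ is a fresh shared uniform variable on $[-\frac12,\frac12]$. The decoded value is $\Delta(m-\nu)$.

**Algorithm 2: Coded Power Iteration**

1. Round the entries, and move each to a node in the territories of both its row and its column. Set $Y_0=0\in\mathbb R^{(d+n)\times r}$.
2. For $t=1,\dots,T$ and each line $\ell$:
   - Accumulate row $\ell$ of $HY_{t-1}$ toward its home, quantizing the partial sum on each link.
   - The home quantizes the total with step $1$ and sends the result, which is row $\ell$ of $Y_t$, through the territory.
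3. The root orthonormalizes the first $d$ rows of $Y_T$ to obtain $\hat Q$. The nodes compute $\hat Q\hat Q^TX$ and return each entry to its original owner.

The rounding errors serve as the random initialization. The integers in step 2 grow exponentially, but they stay near a trajectory with few parameters. They are therefore sent with a universal code, described in Appendix E.

## IV. Analysis and Discussion

We need two results from the literature.

**Proposition 1** (Darboux; [24, §5.1]). *A smooth closed two-form of constant rank $2k$ is locally equal to $\sum_{l=1}^k dp_l\wedge dy_l$, for smooth functions $p_l,y_l$ with linearly independent differentials.*

**Proposition 2** (Hörmander [25]). *Let $\phi$ be smooth and real on $\mathbb R^k\times\mathbb R^k$, and let $\det\nabla^2_{ab}\phi\neq0$ on the support of $\chi\in C_c^\infty$. Then for real $\lambda\ne0$,*
$$\Big|\iint e^{\mathrm i\lambda\phi(a,b)}\chi(a,b)u(a)v(b)\,da\,db\Big|\le C|\lambda|^{-k/2}\|u\|_2\|v\|_2 .$$
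*The constant is uniform over compact smooth families of such phases.*

The consensus formulation is built by induction from the following lemma.

**Lemma 1.** *Let $f(a,b)$ be smooth, with $\nabla^2_{ab}f$ of constant rank $k$ near a point. Near that point there are smooth functions $g_1,g_2$ and a smooth map $y=y(a,b)\in\mathbb R^k$ such that*
$$f=g_1(a,y)+g_2(b,y),\qquad\nabla_y(g_1+g_2)=0,\qquad\nabla^2_{yy}(g_1+g_2)\succ0 .$$
*Moreover, $\partial y/\partial a$ and $\partial y/\partial b$ both have rank $k$.*

**Theorem 1** (Separability). *For every partition, every tree and every regular matrix, $F$ has a local representation (3) with smooth $f_i$ and a positive definite Hessian in $y$. No such representation has $\dim y_e<k_e$ on any link.*

The proofs are in Appendix A. Our main theorem, proved in Appendix B, says that the same numbers give the exact cost in bits.

**Theorem 2** (Exact cost). *Fix any partition.*

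*(a) Let the network be a tree, and let $\mathcal K$ be a compact set of regular matrices. For small $\epsilon$ and all $X\in\mathcal K$, Algorithm 1 solves the projection task with*
$$k_eL+O(\sqrt L)$$
*bits in each direction on every link $e$. It solves the residual task with $\frac12k_eL+O(\sqrt L)$ bits in each direction. The hidden constants depend on $\mathcal K$, the tree and the partition.*

*(b) Let the network be arbitrary, let $X$ have any probability density, and let $S$ be a set of nodes. Suppose that $\Lambda(\epsilon)-k(S)L\to-\infty$ as $\epsilon\to0$. For any family of randomized protocols, the probability of solving the projection task with at most $\Lambda$ bits entering $S$ tends to zero. So does the probability of solving the residual task with at most $\Lambda$ bits crossing the cut in total.*

*Remark 2.* The proofs use only smoothness and the constancy of the ranks. Both theorems therefore hold for any smooth $f$ on an open set where these ranks are constant, with the tasks of computing $\nabla f$ and $f$. In particular, two parties need exactly $(\operatorname{rank}\nabla^2_{ab}f+o(1))L$ bits to compute additive shares of $f$. Sending one more number reveals $f$ itself.

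Next we evaluate $k$. View $A$ and $B$ as edge sets of bipartite graphs on the rows and columns. Let $m_A$ and $m_B$ be their numbers of connected components, ignoring isolated vertices. Let $s$ be the number of lines that meet both $A$ and $B$.

**Theorem 3** (Block-wise partitions). *If the partition is block-wise and $A,B\neq\emptyset$, then*
$$k(S)=rs-r^2\max(m_A,m_B),$$
*with one exception. If, after permuting rows and columns, $A$ consists of the two diagonal blocks of a $2\times2$ block matrix, then $k(S)=r(d+n-2r-1)$.*

The proof is in Appendix C. For the remaining results, assume $6r\le\min(d,n)$ and $N\le2dn$.

**Lemma 2.** *On any tree, after possibly transposing $X$, a root and territories can be chosen so that:*

1. *the home of every row is the root;*
2. *the moves in step 1 of Algorithm 2 take at most $26c_e$ entries across each link $e$;*
3. *at most $7c_e/r$ territories contain $e$, and none does unless $r^2\le26c_e$.*

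**Theorem 4** (Every partition, non-asymptotically). *Fix $\gamma\in(0,\frac12)$ and $\kappa\ge3$, and let*
$$\mathcal X:=\{X:\ \sigma_1\le\kappa,\ \sigma_r\ge1+\gamma,\ \sigma_{r+1}\le1-\gamma\}.$$
*The following hold for every partition, with constants that depend only on $\gamma$ and $\kappa$.*

*(a) On a tree of diameter $h$, for $\epsilon<\frac12$ and every $X\in\mathcal X$, Algorithm 2 solves the projection task with probability at least $1-\epsilon$. Link $e$ carries $O\big(c_e\log(1+h)\log(dn/\epsilon)\big)$ bits in expectation.*

*(b) There is a constant $C$ such that, for $\epsilon\le(dn)^{-C}$, one distribution on $\mathcal X$ has the following property. On any network, every protocol that solves the projection task with probability at least $2/3$ on each $X\in\mathcal X$ sends $\Omega(c(S)L)$ expected bits into every set $S$.*

*(c) $c(S)/8\le k(S)\le O(c(S))$.*

Lemma 2 and Theorem 4 are proved in Appendices D and E.

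### A. Communication Cost and Computational Complexity

On trees, including the server model, Theorem 2 is exact on all links simultaneously. On a general connected network with a sample-wise or feature-wise partition, every nontrivial cut has the same $k$. To leading order, the optimal total for projection then lies between $NkL$ and $2(N-1)kL$.

For an arbitrary partition on a network of bounded diameter, run Algorithm 2 on a star whose links are routed along shortest paths. Theorem 4(b), applied to single nodes, shows that the resulting total
$$\Theta\Big(L\sum_{i}k(\{i\})\Big)$$
is optimal for all $\epsilon\le(dn)^{-C}$.

These are results about communication only. Algorithm 1 spends $O(dn\sqrt L)$ bits per link on the coarse copy, so its leading term dominates only at very high accuracy. Algorithm 2 uses $O(dnr)$ multiplications per iteration for its matrix products, but we do not claim that its coder is efficient. Both algorithms may transmit raw entries.

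## V. Examples

The following values come from Theorem 3. The last column uses the MNIST dimensions of [1]: $d=784$, $n=50{,}000$ and $r=5$.

| Entries on one side of the cut | $k$ | Value |
|---|---|---|
| A set of samples | $r(d-r)$ | 3,895 |
| A set of features | $r(n-r)$ | 249,975 |
| One $d'\times n'$ block, here $392\times500$ | $r(d'+n'-r)$ | 4,435 |
| Diagonal of a $2\times2$ block matrix | $r(d+n-2r-1)$ | 253,865 |

For sample-wise data, an entire optimal run asymptotically sends fewer bits in each direction of a link than one $d\times r$ message written to the final accuracy. For feature-wise data, the factor $n$ in the messages of F-DOT is unavoidable for the projection task at high accuracy.

## VI. Conclusion

Every partition of a data matrix makes PSA locally a consensus problem. The least number of shared variables is the rank of a mixed Hessian, and on trees this rank is exactly the number of bits sent in each direction per bit of accuracy. We have not determined the exact constant on networks with cycles, or in the worst case over inputs that approach the non-regular set.

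## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $\theta=\nabla_af\cdot da$. The two-form $d\theta=\sum_{i,j}f_{a_ib_j}\,db_j\wedge da_i$ is closed and has constant rank $2k$. By Proposition 1, $d\theta=\sum_l dp_l\wedge dy_l$.

At the base point, factor $\nabla^2_{ab}f=\alpha^T\beta$, where $\alpha$ and $\beta$ each have $k$ independent rows. At that point we also have
$$d\theta=\sum_l(\beta\,db)_l\wedge(\alpha\,da-\beta\,db)_l .$$
Each of the two expressions uses a basis of the annihilator of $\ker d\theta$, so the two bases differ by a linear symplectic map. Applying this constant map to $(p,y)$, we may assume that at the base point
$$dp=\beta\,db,\qquad dy=\alpha\,da-\beta\,db.\tag{4}$$
In particular, $(a,y)$ and $(b,y)$ are submersions.

The form $\theta-p\cdot dy$ is closed, so locally it equals $dG$. Then
$$dG=\nabla_af\cdot da-p\cdot dy,\qquad d(f-G)=\nabla_bf\cdot db+p\cdot dy .$$
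Hence $G$ is locally constant on the fibers of $(a,y)$, and $f-G$ on the fibers of $(b,y)$. Write $G=g_1(a,y)$ and $f-G=g_2(b,y)$. The displayed identities give $\nabla_ag_1=\nabla_af$, $\nabla_bg_2=\nabla_bf$, and
$$\nabla_yg_1=-p,\qquad\nabla_yg_2=p .$$
This proves stationarity. Differentiate the first of these two equations in $b$ and the second in $a$. By (4), $\nabla^2_{yy}g_1=I$ and $\nabla^2_{yy}g_2=0$ at the base point, so the sum is positive definite nearby. ∎

**Theorem 1.** We prove the statement for any smooth $f$ with constant ranks $k_e$, by induction on the number of links. A single node needs no proof.

Cut a link $e$ and apply Lemma 1. Regard $y_e$ as an additional input of each endpoint of $e$. Then $g_1$ and $g_2$ are functions on two smaller trees, and we check that their ranks are unchanged.

Let $e'$ be a link on the side of $g_1$. Split $a=(a',a'')$, where $a''$ lies on the side of $e'$ away from $e$. Differentiating $\nabla_{a''}f=\nabla_{a''}g_1(a,y_e(a,b))$ gives
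$$\nabla^2_{a'',(a',b)}f=\nabla^2_{a'',(a',y_e)}g_1\cdot\frac{\partial(a',y_e)}{\partial(a',b)} .$$
The last factor is surjective, and the map $(a,b)\mapsto(a,y_e)$ is open. So $g_1$ has constant rank $k_{e'}$ across $e'$ on a full neighborhood. The same argument applies to $g_2$.

Represent $g_1$ and $g_2$ by induction and add the representations. The sum equals $f$ and is stationary in all link variables. Its Hessian in the variables other than $y_e$ is positive definite, and the Schur complement of that block is $\nabla^2_{y_ey_e}(g_1+g_2)\succ0$. So the full Hessian is positive definite, and the stationary point is the minimum over a small convex neighborhood.

For minimality, take any representation and minimize out the link variables on one side of $e$, keeping $y_e$ fixed. This gives a function $g$ with $\nabla_af=\nabla_ag(a,y_e(a,b))$. Differentiating in $b$ yields $k_e\le\dim y_e$. ∎

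## Appendix B: Proof of Theorem 2

**Part (a).** Cover $\mathcal K$ by finitely many balls, each with a representation (3) valid on the concentric ball of three times the radius. The nodes choose the first ball whose double contains $\bar X$. For small $\delta$, all the constants below are then uniform over $\mathcal K$. We use the maximum norm.

Let $y^*$ be the minimizer for $X$, and let $\Gamma=\sum_i\Gamma_i\succ0$. Then $\|y^{(0)}-y^*\|=O(\delta)$ and $\Gamma y^*=\sum_ib_i(y^*)$. Within distance $O(\delta)$ of $y^*$, the derivative of $b_i$ is $\Gamma_i-\nabla^2_{yy}f_i(x_i,y)=O(\delta)$.

For the elimination on link $e$, minimize
$$\sum_{i\text{ below }e}\big(\tfrac12y^T\Gamma_iy-b_i^Ty\big)$$
over the variables of the links strictly below $e$. The Hessian in these variables is a principal submatrix of $\Gamma$, so the minimum exists. It is a quadratic function of $y_e$ whose quadratic part is known to all nodes. Its linear part, a vector in $\mathbb R^{k_e}$, is the upward message. The downward message is $y_e$. Every message is a linear function, with bounded coefficients, of the sender's $b_i$ and the messages it has received in that sweep.

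Call a message *ideal* if it is computed from the vectors $b_i(y^*)$ without rounding. The ideal downward messages are the $y_e^*$. Define the messages of sweep $0$ using $\bar X$ and $y^{(0)}$. All nodes know them, and they are within $\rho_0=C_0\delta$ of ideal.

Suppose that the messages of sweep $t-1$ are within $\rho_{t-1}\le\rho_0$ of ideal. In sweep $t$, round to a grid of spacing $\delta\rho_{t-1}$. Both the errors in the $b_i$ and the rounding errors are $O(\delta\rho_{t-1})$. So the new messages are within
$$\rho_t:=C_1\delta\rho_{t-1}$$
of ideal, where $C_1\delta<1$ for small $\epsilon$.

Each coordinate is now within $2\rho_{t-1}$ of its previous value. It is therefore one of at most $4/\delta+1$ grid points, and costs at most $\lceil\sqrt L\rceil+3$ bits. Each sweep lowers $\log\rho_t$ by $\sqrt L-O(1)$.

By stationarity, $\nabla_{x_i}F=\nabla_{x_i}f_i(x_i,y^*)$. Projection thus needs $\rho_t\le\epsilon/C$, which takes $\sqrt L+O(1)$ sweeps. Also $\sum_if_i(x_i,y^{(t)})=F(X)+O(\rho_t^2)$, so the residual takes $\frac12\sqrt L+O(1)$ sweeps. Step 1 costs $O(\sqrt L)$ bits per link. This proves (a).

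**Part (b).** Let $k=k(S)\ge1$; the case $k=0$ is trivial. Every regular matrix has a nonzero $k\times k$ minor of $\nabla^2_{A,B}F$, and we work on a small cube around it. Countably many such cubes cover the regular set. Since $X$ has a density, it suffices to show that the event in question has vanishing volume in each cube, uniformly in the coins.

*Projection.* Fix all entries except the $k$ entries of $B$ in the minor. On a small cube, the map from these entries to the corresponding $k$ entries of $P(X)$ in $A$ is bi-Lipschitz. Each string entering $S$ fixes the outputs in $S$, so it is correct on a set of volume $O(\epsilon^k)$. There are fewer than $2^{\Lambda+1}$ strings. The volume of the event is therefore $O(2^\Lambda\epsilon^k)\to0$.

*Residual.* The transcripts of length at most $\Lambda$ define fewer than $2^{\Lambda+1}$ disjoint product sets $R$ in the cube. On each of them the error has the form
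$$z=F(a,b)-s_1(a)-s_2(b),$$
where $a,b$ are the data on the two sides.

Apply Proposition 2 in the variables of the minor, with $\chi=1$ on the cube. Absorb the indicator of $R$ and the factors $e^{-\mathrm i\lambda s_1},e^{-\mathrm i\lambda s_2}$ into $u$ and $v$. Cauchy–Schwarz in the remaining variables gives
$$\Big|\int_Re^{\mathrm i\lambda z}\Big|\le C|\lambda|^{-k/2}\operatorname{vol}(R)^{1/2}.$$
By Cauchy–Schwarz again, these bounds sum over $R$ to $O(|\lambda|^{-k/2}2^{\Lambda/2})$.

Since $\cos1>\frac12$, every positive integer $m$ satisfies
$$\mathbf 1\{|z|\le\epsilon\}\le\frac4{m^2}\Big|\sum_{j=1}^me^{\mathrm ijz/(m\epsilon)}\Big|^2 .$$
Expand the square and integrate over $\bigcup R$. The diagonal terms contribute $O(1/m)$, and every other term has $|\lambda|\ge1/(m\epsilon)$. So the event has volume
$$O\big(1/m+m^{k/2}(2^\Lambda\epsilon^k)^{1/2}\big).$$
Let $\epsilon\to0$ and then $m\to\infty$. ∎

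## Appendix C: Proof of Theorem 3

Write $P(X)=UV^T$ with $r$ columns in each factor. Let $R=X-UV^T$, so that $U^TR=0$ and $RV=0$. The tangent space to the matrices of rank $r$ is
$$\mathcal T=\{\xi=\dot U_\xi V^T+U\dot V_\xi^T\}.$$
The pair $(\dot U_\xi,\dot V_\xi)$ is determined up to $(UG,-VG^T)$ with $G\in\mathbb R^{r\times r}$, and $\dim\mathcal T=r(d+n-r)$. The symmetric form
$$\Psi(\xi,\eta):=\langle R,\ \dot U_\xi\dot V_\eta^T+\dot U_\eta\dot V_\xi^T\rangle$$
is well defined on $\mathcal T$. We use the same letter for its operator.

Differentiate the identity $\langle X-UV^T,\dot U_\eta V^T+U\dot V_\eta^T\rangle=0$ in a direction $\dot X$, with $\dot U_\eta,\dot V_\eta$ fixed. This gives
$$(I-\Psi)\dot P=\Pi_{\mathcal T}\dot X,\tag{5}$$
where $\Pi_{\mathcal T}$ is the orthogonal projector. Since $\dot X$ is arbitrary, $I-\Psi$ is invertible.

Let $\mathcal T_A$ and $\mathcal T_B$ consist of the tangent vectors supported on $A$ and on $B$. As $\dot X$ ranges over matrices supported on $B$, the vector $\dot P$ ranges over $(I-\Psi)^{-1}(\mathcal T\cap\mathcal T_A^\perp)$. The vectors in this space that vanish on $A$ are those $\eta\in\mathcal T_B$ with $\Psi(\mathcal T_A,\eta)=0$, because $\mathcal T_A\perp\mathcal T_B$. Therefore
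$$\operatorname{rank}\nabla^2_{A,B}F=\dim\mathcal T-\dim\mathcal T_A-\dim\mathcal T_B+\operatorname{rank}\Psi|_{\mathcal T_A\times\mathcal T_B}.\tag{6}$$

We may assume that the restrictions $U_J,V_K$ to all row groups $J$ and column groups $K$ have rank $r$, since this holds on a dense open set. Then $\xi$ vanishes on the block $J\times K$ exactly when
$$\dot U_J=U_JG,\qquad\dot V_K=-V_KG^T$$
for some $G$, which is unique. So a vector in $\mathcal T_A$ has one matrix $G$ per component of $B$, and is free on the $p_A$ lines contained in $A$. Hence $\dim\mathcal T_A=rp_A+r^2(m_B-1)$, and symmetrically for $B$. Equation (6) becomes
$$\operatorname{rank}\nabla^2_{A,B}F=rs-r^2(m_A+m_B-1)+\operatorname{rank}\Psi|_{\mathcal T_A\times\mathcal T_B}.\tag{7}$$

*Case 1: $m_B=1$; the case $m_A=1$ is symmetric.* Let $\xi\in\mathcal T_A$ and $\eta\in\mathcal T_B$. Choose $\dot U_\xi,\dot V_\xi$ supported on the lines contained in $A$. If no row is contained in $A$, then $\dot U_\xi=0$. If some row is, then $\eta$ vanishes on its whole row group, so $\dot V_\eta=-VG^T$ and $R\dot V_\eta=0$. Either way the first term of $\Psi(\xi,\eta)$ is zero. The second is zero by the same argument for columns. Now (7) gives the main formula.

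*Case 2: $m_A,m_B\ge2$.* No line is contained in $A$ or in $B$, since it would make that graph connected. So the components $(J_i,K_i)$ of $A$ partition the rows and columns, and $B$ contains every $J_i\times K_j$ with $i\ne j$. These blocks form a connected graph if $m_A\ge3$. If $m_A=2$, any further entry of $B$ connects them. Only the exceptional partition remains.

In that partition, $\xi\in\mathcal T_A$ and $\eta\in\mathcal T_B$ are parametrized by $G',G\in\mathbb R^{r\times r}$:
$$\dot U_\xi=\begin{bmatrix}U_1G'\\0\end{bmatrix},\quad\dot V_\xi=\begin{bmatrix}0\\-V_2G'^T\end{bmatrix},\quad\dot U_\eta=\begin{bmatrix}U_1G\\0\end{bmatrix},\quad\dot V_\eta=\begin{bmatrix}-V_1G^T\\0\end{bmatrix}.$$
Using $R_{11}V_1+R_{12}V_2=0$, we obtain
$$\Psi(\xi,\eta)=\langle Z,GG'-G'G\rangle,\qquad Z:=U_1^TR_{11}V_1 .$$
The projection of $[U_1^T\ 0]^T$ orthogonal to $U$ has rank $r$, and likewise for $V$. So $Z$ takes every sufficiently small value as $R$ varies. The kernel of the form is the centralizer of $Z^T$, whose least possible dimension is $r$. Thus (7) has maximum $r(d+n)-3r^2+(r^2-r)$, as claimed. ∎

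## Appendix D: Proof of Lemma 2

Root the tree at a centroid, so that the set $A_e$ of entries below any link $e$ has size at most $dn/2$. Let $B_e$ be its complement. Call a line *buried* under $e$ if it has fewer than $r$ entries in $B_e$.

*Buried lines force a large count.* If $q$ columns are buried under $e$, then
$$c_e\ge\min(q,r)\,d/6.\tag{8}$$
Indeed, at least $d/3$ rows have $r$ or more entries in $B_e$, since otherwise $|B_e|<dn/3+dr\le dn/2$. Select $\min(q,r)$ buried columns. Each has at least $d/3-r\ge d/6$ entries of $A_e$ in those rows. Each such row contains at most $r$ of these entries, so its term in (2) is at least their number. The transposed bound holds for buried rows.

*Choice of orientation.* Let $\mathcal C$ be the set of links with at least $2r$ buried columns, and $\mathcal R$ the set with at least $2r$ buried rows. Both sets are closed under passing to ancestor links.

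One of them contains the other. Otherwise there are links $e\in\mathcal R\setminus\mathcal C$ and $e'\in\mathcal C\setminus\mathcal R$. Neither is an ancestor of the other, so $A_e\cap A_{e'}=\emptyset$. But each of these two sets contains more than half of a $2r\times2r$ submatrix formed by rows buried under $e$ and columns buried under $e'$, a contradiction. Transposing if necessary, assume $\mathcal R\subseteq\mathcal C$.

*Territories.* The territory of a row consists of the root, the links of $\mathcal C$, and all links with at least $r$ entries of that row below them.

The links of $\mathcal C$ under which a given column is buried form a path from the root, possibly empty. Its lower end is the column's home. The column's territory consists of its home and all links off this path with at least $r$ entries of the column below them. These links form a subtree hanging from the home. Note that every column's home belongs to every row's territory.

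Let $\tau_e$ be the number of territories containing $e$. At most $c_e/r$ lines have $r$ or more entries on both sides of $e$.

- If $e\in\mathcal C$, then (8) gives $d\le6c_e/r$. Hence $\tau_e\le7c_e/r$ and $c_e\ge r^2$. Also $|A_e|>r^2$.
- If $e\notin\mathcal C$, then (8) and its transpose allow at most $2c_e/r$ buried lines of each kind. Hence $\tau_e\le5c_e/r$.

In the second case, each entry of $A_e$ either lies in a line with fewer than $r$ entries in $A_e$, or lies in two lines whose territories contain $e$. So $|A_e|\le c_e+25c_e^2/r^2$. In both cases,
$$\min(|A_e|,r^2)\le26c_e .$$
Now delete from all territories the links with $|A_e|\le r^2$. This removes whole subtrees and no link of $\mathcal C$. Claims 1 and 3 follow.

*Moves.* Send each entry to the nearest node common to its two territories. It crosses a link $e$ downward only on the path from the root to its column's home. It is then one of fewer than $r$ entries of that column in $B_e$.

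It crosses an undeleted link $e$ upward only if $e$ is off that path and is missing from one of its two territories. It is then one of fewer than $r$ entries of the corresponding line in $A_e$.

So at most $c_e$ entries cross an undeleted link, and at most $|A_e|\le26c_e$ cross a deleted one. ∎

## Appendix E: Proof of Theorem 4

### Part (a)

Here "poly" means a fixed power of $dn$. Let $T$ be an odd integer of order $\log(dn/\epsilon)$, with a sufficiently large constant. By Wedin's perturbation theorem, we may round the entries to $O(T)$ bits, at the price of an error $\epsilon/4$ and of replacing $\gamma,\kappa$ by $\gamma/2,\kappa+1$. The moves then cost $O(c_eT)$ bits on link $e$.

*Step sizes.* For a link $e$ in the territory of $\ell$, let $w_{e,\ell}$ be the sum of squares of the entries of $\ell$ now below $e$, plus the fraction of all nodes that lie below $e$. Passing these numbers upward costs $O(c_eT)$ bits. Use the step $\Delta_{e,\ell}=\sqrt{w_{e,\ell}/h}$. Each node lies below at most $h$ links, so
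$$\sum_e\Delta_{e,\ell}^2=O(1),\qquad\sum_{e'\text{ below }e}\Delta_{e',\ell}^2\le w_{e,\ell}.\tag{9}$$

*The trajectory.* Given the past, each quantization error is uniform on $[-\Delta/2,\Delta/2]$. All the errors are therefore independent. Hence
$$Y_t=HY_{t-1}+\Xi_t,$$
where the entries of all the $\Xi_t$ are independent and centered, have variance $O(1)$, and are bounded by poly.

Let $(\omega_a,\varphi_a)$, $a\le2r$, be the eigenpairs of $H$ with eigenvalues $\pm\sigma_1,\dots,\pm\sigma_r$. Let $\Pi$ project onto their span, on which $H$ is invertible. Then $Y_t=H^tZ+E_t$, where
$$Z=\sum_{u=1}^TH^{-u}\Pi\,\Xi_u,\qquad E_t=\sum_{u\le t}H^{t-u}(I-\Pi)\Xi_u-\sum_{t<u\le T}H^{t-u}\Pi\,\Xi_u.\tag{10}$$
The operator norms in these sums decay geometrically. So $\|Z\|$ and $\|E_t\|$ are at most poly, and every column of $E_t$ is centered with covariance $\preceq O(1)I$.

*Accuracy.* Let $Q$ contain the top $r$ left singular vectors, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Since $T-1$ is even, the first $d$ rows of $H^TZ$ equal $Q\Sigma^{T-1}W$, where
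$$W=Q^T\Xi_1'+W' .$$
Here $H^T$ is the $T$th power, $\Xi_1'$ consists of the first $d$ rows of $\Xi_1$, and $W'$ depends only on $\Xi_2,\dots,\Xi_T$.

Fix a column of $W$. Condition on all errors except the root's unit-step errors in that column of $\Xi_1'$. Take a unit vector $v$ orthogonal to the other columns of $W$. Some coordinate of $Qv$ has magnitude at least $d^{-1/2}$, so the inner product of $v$ with the chosen column has density at most $\sqrt d$.

By a union bound, with probability at least $1-\epsilon$ every column of $W$ is at distance at least $\epsilon/\text{poly}$ from the span of the others. Then $\sigma_{\min}(W)\ge\epsilon/\text{poly}$, and
$$\|\hat Q\hat Q^T-QQ^T\|_2\le\text{poly}\cdot\epsilon^{-1}(1+\gamma/2)^{-T}\le\epsilon/(8\kappa).$$

In step 3, the rows of $\hat Q$ are sent through the row territories. The columns of $\hat Q^TX$ are summed and sent back through the column territories, and the moves are reversed. With $O(T)$ bits per number, this gives accuracy $\epsilon$ and costs $O(c_eT)$ bits by Lemma 2.

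*Coding.* Fix a link $e$ contained in $\tau_e>0$ territories. In step 2 it carries $2r\tau_eT$ integers $m_{\sigma tj}$. Here $\sigma$ specifies a line and a direction, $t$ is the time, and $j\le r$ is a column of $Y_t$. We claim that
$$m_{\sigma tj}=\sum_{a=1}^{2r}\beta_{\sigma a}\,\omega_a^t\,(\varphi_a^TZ)_j+\zeta_{\sigma tj},\qquad|\beta_{\sigma a}|\le\sqrt h,\quad\mathbb E\zeta_{\sigma tj}^2=O(h).\tag{11}$$

For downward messages this follows from (10), with $\beta_{\sigma a}=\varphi_a(\ell)$. For upward messages, let $x$ be the part of row $\ell$ of $H$ held below $e$, so that $\|x\|^2\le w_{e,\ell}=h\Delta_{e,\ell}^2$. The number being quantized is $(x^TY_{t-1})_j$ plus the errors made on lower links. Take $\beta_{\sigma a}=x^T\varphi_a/(\omega_a\Delta_{e,\ell})$. The covariance bound on $E_{t-1}$ and (9) then give (11).

The sums in (11) are specified by $4r\tau_e+2r+2r^2=O(c_e)$ parameters, each bounded by poly. Rounding each parameter to $O(T)$ bits changes every sum by at most $1$. The rounded parameters range over a set $\Theta$ that is fixed in advance and satisfies $\log|\Theta|=O(c_eT)$.

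For $\vartheta\in\Theta$, let $\mu_\vartheta$ be the law under which the integers are independent, and each differs from the nearest integer to its predicted sum by $z$ with probability proportional to $1/(1+z^2)$. Let $\mu$ be the average of these laws.

Both ends of $e$ know the earlier integers on the link. They encode each new integer by a Shannon code for its conditional law under $\mu$, which uses at most $1+\log(1/p)$ bits for an outcome of probability $p$. The conditional probabilities multiply to the probability of the whole sequence, and $\mu\ge\mu_\vartheta/|\Theta|$ for every $\vartheta$. Choosing $\vartheta$ to be the rounded parameters of the actual run bounds the total length by
$$\log|\Theta|+\sum_{\sigma,t,j}\big(O(1)+\log(1+\zeta_{\sigma tj}^2)\big).$$
By Jensen's inequality, its expectation is $O(c_eT\log(1+h))$. This proves (a).

### Parts (b) and (c)

With probability $\frac12$ use the following construction, and otherwise use it with rows and columns exchanged.

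Choose a uniformly random set $J$ of $r$ rows. Give the first $r$ columns the colors $1,\dots,r$, and color the other columns independently and uniformly. Let $U$ consist of the coordinate vectors of $J$, and let $V$ consist of the normalized indicators of the colors. Put $X^\circ=2UV^T$.

By (5), the derivative of $P$ at $X^\circ$ is $\Pi_{\mathcal T}$. In a row outside $J$, this map replaces each entry by the mean of the entries of the same color. Call a pair of a row outside $J$ and a color *mixed* if the corresponding entries meet both $A$ and $B$. Let $m$ be the number of mixed pairs, and select one entry of $A$ and one of $B$ from each. The resulting $m\times m$ submatrix of the derivative is diagonal, with diagonal entries at least $1/n$. Hence $k(S)\ge m$.

Consider a row whose term in (2) is $q\le r$. Any $q$ entries on its minority side receive at least $q/2$ distinct colors in expectation. Its majority side has at least $r$ randomly colored entries, which are independent of the minority's colors and contain any given color with probability at least $3/5$. The row avoids $J$ with probability at least $5/6$. So it contributes at least $q/4$ to $\mathbb Em$. Averaging over the two constructions,
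$$k(S)\ge\mathbb Em\ge c(S)/8.\tag{12}$$

Now let $X=X^\circ+E$, where $E$ has independent entries uniform on $[-\sqrt\epsilon,\sqrt\epsilon]$. For $\epsilon\le(dn)^{-C}$ we have $X\in\mathcal X$. The eigenvalues of $X^\circ X^{\circ T}$ are $4$ and $0$, so the contour integral for the spectral projector gives
$$\|P(X)-X^\circ-\Pi_{\mathcal T}E\|_2=O(\|E\|_2^2)=O(dn\epsilon).$$

Condition on $X^\circ$, the coins, and all entries except the $m$ selected entries of $B$. Correct outputs in $S$ determine each selected entry within $O(dn^2\epsilon)$. For large $C$, this confines it to a fraction at most $\epsilon^{1/4}$ of its range. So if $m\ge1$, the probability of success with at most $mL/8$ bits entering $S$ is at most
$$2^{mL/8+1}\epsilon^{m/4}\le1/3 .$$
Given $X^\circ$, more than $mL/8$ bits therefore enter $S$ with probability at least $1/3$. Together with (12), this proves (b).

The lower bound in (c) is (12). For the upper bound, merge $S$ and its complement into two nodes, and let $X$ be uniform on a ball inside $\mathcal X$. Part (a) solves the projection task with $O(c(S)L)$ expected bits as $\epsilon\to0$, whereas Theorem 2(b) requires $(k(S)-o(1))L$. Hence $k(S)=O(c(S))$. ∎
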